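# Probabilistic analysis of semidefinite relaxations of set cover

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a random $m\times n$ $(0,1)$-matrix with density $p=n^{-\alpha+o(1)}$ and $m=n^{\beta+o(1)}$. Suppose that $0<\alpha<\min\{1,\beta\}$, that $\beta/\alpha$ is not an odd integer, and that $\alpha\le 1/2$ or $\beta\le 1$. It is shown that, with probability tending to 1, level $d$ of the Lasserre hierarchy (with prescribed cover size and nonnegative moments) has value $(\min\{d+1,r\}+o(1))/p$ for all $d$ up to a small power of $n$, where $r=\lfloor(\beta/\alpha+1)/2\rfloor$. Thus the hierarchy stalls a logarithmic factor below the minimum cover. When in addition $\beta/\alpha>5$, a polynomial time counting algorithm certifies a lower bound that exceeds the values of all these levels by a constant factor.

## 1. Introduction

Let $A=(a_{ij})$ be an $m\times n$ $(0,1)$-matrix. A set of columns is a *cover* if every row has a 1 in at least one of them. Put
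$$N_i(x)=\sum_j a_{ij}x_j,\qquad |x|=\sum_j x_j,\qquad x_S=\prod_{j\in S}x_j .$$
The smallest size $C(A)$ of a cover is the optimum of the integer program
$$\min |x|,\qquad N_i(x)\ge 1\quad (i\in[m]),\qquad x\in\{0,1\}^n. \tag{1}$$
The optimum of its linear relaxation is denoted by $q(A)$.

Lovász [15] proved that the greedy algorithm finds a cover of size at most $(1+\ln m)q(A)$. Kuzjurin [13] studied matrices whose entries equal 1 independently with probability $p$. Under mild conditions he showed that the greedy cover is asymptotically minimum, and that for $p\to0$
$$C(A)=(1+o(1))\frac{\ln mp}{p},\qquad q(A)=\frac{1+o(1)}{p} \tag{2}$$
with probability tending to 1. Arpino, Dmitriev and Grometto [4] obtained estimates up to constant factors that include sparser matrices.

So the greedy cover of a typical matrix is almost optimal, but linear programming is far from proving this for the matrix at hand. How much of the missing factor $\ln mp$ can stronger relaxations certify?

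We use the hierarchy of Lasserre [14]. Polynomials in $x$ are taken modulo $x_j^2=x_j$. A *$d$-solution of size $k$* is a linear functional $L$ on polynomials of degree at most $2d+2$ such that

- **(a)** $L(1)=1$, $L(x_S)\ge0$ for $|S|\le 2d+2$, and $L(g^2)\ge0$ for $\deg g\le d+1$;
- **(b)** $L((|x|-k)g)=0$ for $\deg g\le 2d+1$;
- **(c)** $L((N_i-1)g^2)\ge0$ for all $i$ and $\deg g\le d$.

This is a semidefinite program of size $mn^{O(d+1)}$. Let $q_d(A)$ be the least integer $k$ for which a $d$-solution exists. Then
$$q(A)\le q_0(A)\le q_1(A)\le\dots\le C(A).$$
The conditions $L(x_S)\ge0$ are a common strengthening of the hierarchy. They are automatic for $|S|\le d+1$.

Condition (b) matters. For set cover in the worst case, logarithmic gaps survive linearly many levels of the semidefinite Lovász–Schrijver hierarchy [1] and of the Sherali–Adams hierarchy [8] when the cover size is not among the constraints. Chlamtáč, Friggstad and Georgiou [8] showed that including it gives strictly better guarantees.

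For random constraint satisfaction problems of fixed arity, the power of the Lasserre hierarchy was determined by Allen, O'Donnell and Witmer [2] and by Kothari, Mori, O'Donnell and Witmer [11]. It is governed by whether a constraint supports a $t$-wise uniform distribution. In our setting each constraint has polynomially many variables, and the analogous criterion turns out to give the wrong answer.

In this paper we find the asymptotics of $q_d(A)$ for all $d$ up to a small power of $n$, under the assumptions on $m$ and $p$ stated in the abstract (Theorem 1). Each of the first levels adds $(1+o(1))q(A)$ to the bound. The growth stops at $r\,q(A)$, where $r$ is the integer with $p^{-(2r-1)}\ll m\ll p^{-(2r+1)}$. The main step is Theorem 3, a deterministic upper bound on $q_d(A)$ whose hypotheses involve only $d$, $m$, $n$ and the least number of 1's in a row. For $r\ge3$ we also show that counting the rows common to at most $2r-1$ columns certifies more than all these levels do (Theorem 4).

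The earlier construction closest to Theorem 3 is due to Kurpisz, Leppänen and Mastrolilli [12]. For symmetric knapsack-type programs they use a genuine probability distribution with a little mass far inside the feasible region, and reduce positivity to a problem in one variable. We borrow this idea. The new task is to provide such mass for $m$ unrelated constraints simultaneously, within a fixed size $k$. Our lower bounds use polynomials from Selberg's model sieve problem [17, 5], and we claim no novelty for these polynomials.

## 2. Average case analysis of semidefinite relaxations

Throughout this section the entries of $A$ are independent and equal 1 with probability $p$. We use the Chernoff bound in the following form.

**Lemma 1** [3]. If $Y$ is a binomial random variable and $0<\xi<1$, then
$$\mathbf P\{|Y-\mathbf EY|>\xi\,\mathbf EY\}\le 2\exp\{-\xi^2\,\mathbf EY/3\}.$$

Let $p=n^{-\alpha+o(1)}$ and $m=n^{\beta+o(1)}$, where $\alpha,\beta$ are constants with $0<\alpha<\min\{1,\beta\}$. Put $\sigma=\min\{\alpha,1-\alpha\}$.

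**Theorem 1.** Let $r$ be an integer such that
$$2r-1<\beta/\alpha<2r+1,\qquad \beta<\alpha+2r\sigma, \tag{3}$$
and let $0<\delta<(\alpha+2r\sigma-\beta)/(6r+4)$. Then for every fixed $\varepsilon>0$
$$\mathbf P\Big\{\big|\,p\,q_d(A)-\min\{d+1,r\}\big|\le\varepsilon\ \text{ for all } 0\le d\le n^\delta\Big\}\to1$$
as $n\to\infty$.

The second condition in (3) follows from the first if $\alpha\le1/2$, since then $\sigma=\alpha$. It also holds if $\alpha>1/2$ and $\beta\le1$, since then $r=1$ and $\alpha+2\sigma=2-\alpha>1$. In particular, for $m=cn$ the theorem covers every $\alpha\in(0,1)$ for which $1/\alpha$ is not an odd integer.

The first formula in (2) holds when $p\to0$, $\ln\ln n=o(\ln mp)$ and $\ln m=o(np)$ [13, Theorem 1]. These conditions are satisfied here, which gives the following.

**Corollary 1.** Under the conditions of Theorem 1, with probability tending to 1 and uniformly in $0\le d\le n^\delta$,
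$$\frac{C(A)}{q_d(A)}=(1+o(1))\frac{\ln mp}{\min\{d+1,r\}}.$$

The lower bound needs some notation. For a set $S$ of columns, let $D(S)$ be the number of rows with 1's in all columns of $S$. Call $A$ *$(R,\xi)$-regular* if
$$|D(S)-mp^{|S|}|\le\xi\, mp^{|S|}\qquad\text{for all } |S|\le R.$$
Suppose that $R$ and $\xi$ are fixed and $mp^R/\ln n\to\infty$. Then Lemma 1 and a union bound over at most $(n+1)^R$ sets show that $A$ is $(R,\xi)$-regular with probability tending to 1.

Call a real polynomial $\theta$ *admissible* if $\theta(z)\le0$ for $z=1,2,\dots$, and put
$$F_\theta(\mu)=e^{-\mu}\sum_{z\ge0}\theta(z)\frac{\mu^z}{z!}.$$
If $\theta$ is admissible and nonzero, then $e^\mu F_\theta(\mu)$ is strictly decreasing for $\mu\ge0$.

**Lemma 2.** Let $\theta$ be admissible of degree at most $R$, and let $v>0$ satisfy $F_\theta(v)>0$. There is $\xi>0$ with the following property. Suppose that $p\le\xi$, that $A$ is $(R,\xi)$-regular, and that $k$ is an integer with $0\le k\le v/p$. Let $L$ be a linear functional such that
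$$L(x_S)\ge0\quad(|S|\le R),\qquad \sum_{|S|=j}L(x_S)=\binom kj\quad(0\le j\le R). \tag{4}$$
Then $\sum_i L(\theta(N_i))>0$.

**Proof.** Write $\theta(z)=\sum_{j\le R} e_j\binom zj$, so that $F_\theta(\mu)=\sum_j e_j\mu^j/j!$. On $\{0,1\}^n$ we have $\sum_i\binom{N_i}{j}=\sum_{|S|=j}D(S)x_S$. By (4) and regularity,
$$\frac1m\sum_i L\left(\binom{N_i}{j}\right)=(1+O(\xi))\,p^j\binom kj=\frac{(kp)^j}{j!}+O(\xi).$$
Hence $m^{-1}\sum_iL(\theta(N_i))=F_\theta(kp)+O(\xi)$, with a constant depending only on $\theta,R,v$. Since $e^\mu F_\theta(\mu)$ decreases, $F_\theta$ has a positive minimum on $[0,v]$. It remains to take $\xi$ small. ∎

**Proof of Theorem 1.** We may assume $\varepsilon<1$.

*Lower bound.* Let $t$ be a positive integer and write $(z)_j=z(z-1)\cdots(z-j+1)$. The monic orthogonal polynomials of the Poisson distribution with mean $t$ are the Charlier polynomials [7]. They satisfy
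$$P_s(z)=\sum_{j=0}^s\binom sj(-t)^{s-j}(z)_j,\qquad P_{s+1}=(z-s-t)P_s-st\,P_{s-1}. \tag{5}$$
We have $P_t(1)=(-t)^t+t(-t)^{t-1}=0$. Thus $P_t=(z-1)h_t$ with $\deg h_t=t-1$. The polynomial
$$\theta_t(z)=(1-z)h_t(z)^2=-P_t(z)h_t(z)$$
is admissible of degree $2t-1$, and orthogonality gives
$$F_{\theta_t}(t)=0. \tag{6}$$
Consequently $F_{\theta_t}(t-\varepsilon)>0$.

Choose $\xi$ so that Lemma 2 applies to $\theta=\theta_t$, $R=2t-1$, $v=t-\varepsilon$ for every $t\le r$. Since $\beta>(2r-1)\alpha$, the matrix $A$ is $(2r-1,\xi)$-regular with probability tending to 1. Assume that it is, and that $p\le\xi$.

Let $L$ be a $d$-solution of size $k$, and put $t=\min\{d+1,r\}$. The polynomial $\binom{|x|}{j}-\binom kj$ is divisible by $|x|-k$, so (a) and (b) give (4) with $R=2t-1$. Condition (c) with $g=h_t(N_i)$ gives $L(\theta_t(N_i))\le0$ for every $i$. By Lemma 2, $k>(t-\varepsilon)/p$.

*Upper bound.* We apply the deterministic Theorems 2 and 3, proved in the next section. Fix a small $\xi>0$, and put $w=\lceil(1-\xi)np\rceil$ and $\kappa=n/w$. By Lemma 1, with probability tending to 1 every row contains at least $w$ 1's. We have $\kappa\le 1/((1-\xi)p)$.

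For $d+1\le r$, Theorem 2 gives $q_d(A)\le(1+o(1))(d+1)\kappa$.

For $d=\lfloor n^\delta\rfloor$, the quantity $\Lambda_0$ of Theorem 3 is at least $n^{\sigma-\delta-o(1)}$. The choice of $\delta$ gives
$$\alpha+2r(\sigma-\delta)>\beta+(4r+4)\delta.$$
It also gives $\delta<\sigma/3$, because $\beta>\alpha$. So both conditions of Theorem 3 hold for large $n$, and $q_d(A)\le(r+\varepsilon/2)\kappa$. By monotonicity the same bound holds for all smaller $d$. Taking $\xi$ small completes the proof. ∎

The proof uses $L(x_S)\ge0$ only for $|S|\le2r-1$. Hence, for $2r-2\le d\le n^\delta$, the value $(r+o(1))/p$ is unchanged if the conditions $L(x_S)\ge0$ are omitted.

## 3. Semidefinite and fractional covers

Now $A$ is any matrix with at least $w\ge1$ 1's in each row. Put $\kappa=n/w$, which is the size of the fractional cover $x_j=1/w$. Let $T_i=\{j:a_{ij}=1\}$. We identify sets of columns with their indicator vectors.

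Every $d$-solution constructed below is the expectation under a probability distribution on $k$-element sets of columns. Conditions (a) and (b) are then automatic, and only (c) has to be checked.

**Lemma 3.** Let $y_1,\dots,y_k$ be independent $(0,1)$-variables with means $p_1,\dots,p_k$, and suppose that $\mu=\sum_s p_s\ge d+1$. Then $\mathbf E[(|y|-1)g(y)^2]\ge0$ for every polynomial $g$ of degree at most $d$.

**Proof.** The claim is trivial if some $p_s=1$, and variables with $p_s=0$ can be dropped. Expand $g=\sum_S c_S\chi_S$ in the orthonormal basis
$$\chi_S=\prod_{s\in S}\frac{y_s-p_s}{\sqrt{p_s(1-p_s)}},$$
where $c_S=0$ for $|S|>d$. Substituting $y_s=1$ gives
$$\mathbf E[y_sg^2]=\sum_{S\not\ni s}\big(\sqrt{p_s}\,c_S+\sqrt{1-p_s}\,c_{S\cup\{s\}}\big)^2 .$$
Write a term of this sum as $(a+b)^2$. If $|S|=j<d$, the Cauchy–Schwarz inequality applied to $a=(a+b)-b$ gives
$$(a+b)^2\ge\frac{a^2}{\mu-j}-\frac{b^2}{\mu-j-1}.$$
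If $|S|=d$, then $b=0$ and $(a+b)^2\ge a^2/(\mu-d)$. Sum these bounds over $s$ and $S$. For $|S|\le d$, the coefficient of $c_S^2$ is
$$\frac{\sum_{s\notin S}p_s-\sum_{s\in S}(1-p_s)}{\mu-|S|}=1.$$
Therefore $\mathbf E[|y|g^2]\ge\sum_Sc_S^2=\mathbf E g^2$. ∎

Take $p_s=t/k$ and $g=h(|y|)$, and let $k\to\infty$. For every positive integer $t$ we obtain
$$\sum_{z\ge2}(z-1)\frac{t^z}{z!}h(z)^2\ge h(0)^2\qquad\text{whenever }\deg h\le t-1. \tag{7}$$

**Theorem 2.** If $w\ge d+1$, then
$$q_d(A)\le\left\lceil\frac{n}{\lfloor w/(d+1)\rfloor}\right\rceil .$$

**Proof.** Let $b=\lfloor w/(d+1)\rfloor$. Split the columns into $k=\lceil n/b\rceil$ nonempty blocks of size at most $b$. Choose one column from each block, uniformly and independently.

Fix a row $i$, and let $y_s$ indicate that the column chosen in block $s$ lies in $T_i$. Then $N_i=|y|$ and $\mathbf E|y|\ge w/b\ge d+1$.

The same distribution can be generated in two steps. First draw in each block a uniform candidate inside $T_i$ and a uniform candidate outside $T_i$. (If one of these parts is empty, its candidate is arbitrary and is never used.) Then let $y_s$ select between the two candidates. Given the candidates, $x$ is an affine function of $y$, so Lemma 3 gives (c). ∎

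The next theorem shows that when there are not too many rows, a bound close to $r\kappa$ persists far beyond level $r-1$.

**Theorem 3.** For every integer $r\ge1$ and every $0<\varepsilon<1$ there is a constant $K$ with the following property. Let $n\ge2$, $d\ge1$ and $\Lambda_0=\min\{w,\ \kappa/(d\ln n)\}$. If
$$\Lambda_0\ge Kd^2,\qquad \kappa\Lambda_0^{2r}\ge K\,m\,d^{4r+4}, \tag{8}$$
then $q_d(A)\le(r+\varepsilon)\kappa$.

We first show that a very small weight, spread over a long interval, extends (7) to polynomials of high degree.

**Lemma 4.** For every integer $r\ge1$ and real $\lambda>r$ there are constants $\rho>0$ and $K_1\ge M\ge2$ with the following property. Let the integers $d\ge1$, $\Lambda$ and the real $\tau$ satisfy
$$\Lambda\ge K_1d^2,\qquad \tau\Lambda^{2r+2}\ge K_1d^{4r+4}.$$
Suppose that $\omega_z\ge\lambda^z/z!$ for $2\le z\le M$, and that $\omega_z\ge\tau$ for $2\le z\le\Lambda$. Then every polynomial $h$ of degree at most $d$ satisfies
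$$\sum_{z=2}^{\Lambda}(z-1)\,\omega_z\,h(z)^2\ge(1+\rho)h(0)^2. \tag{9}$$

**Proof.** Put $Q_M(h)=\sum_{z=2}^M(z-1)h(z)^2\lambda^z/z!$. On polynomials of degree at most $r-1$, these quadratic forms converge as $M\to\infty$ to a positive definite form. By (7), the limit is at least $(\lambda/r)^2h(0)^2$. The space is finite-dimensional, so we can fix $M$ such that
$$Q_M(h)\ge(\lambda/r)\,h(0)^2\qquad\text{whenever }\deg h\le r-1. \tag{10}$$
Fix $\rho\in(0,1)$ with $1+\rho<\lambda/r$, and take $K_1\ge\max\{M,24\}$.

Suppose that (9) fails for some $h$, normalized by $h(0)=1$. Let $B=\max_{[0,\Lambda]}|h|$. By A. A. Markov's inequality, every polynomial $f$ of degree at most $d$ satisfies
$$\max_{[0,\Lambda]}|f'|\le\frac{2d^2}{\Lambda}\max_{[0,\Lambda]}|f|.$$
Hence $|h|\ge B/2$ on a subinterval of $[0,\Lambda]$ of length $\Lambda/(4d^2)$. This subinterval contains at least $\Lambda/(8d^2)$ integers $z\ge2$, and the sum of $z-1$ over them is at least $\Lambda^2/(128d^4)$. The left side of (9) is less than 2, so
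$$B^2\le \frac{1024\,d^4}{\tau\Lambda^2}.$$
Applying Markov's inequality $r$ times gives
$$\max_{[0,\Lambda]}|h^{(r)}|^2\le\Big(\frac{2d^2}{\Lambda}\Big)^{2r}B^2\le\frac{4^{r+5}}{K_1}.$$

Let $h_0$ be the Taylor polynomial of $h$ at 0 of order $r-1$. Then $h_0(0)=1$, and $|h-h_0|\le2^{r+5}M^rK_1^{-1/2}$ on $[0,M]$. Since $\sqrt{Q_M}$ is a seminorm, (10) yields
$$\sqrt{Q_M(h)}\ge\sqrt{\lambda/r}-O(K_1^{-1/2})\ge\sqrt{1+\rho}$$
when $K_1$ is large in terms of $r$ and $\lambda$. But the left side of (9) is at least $Q_M(h)$, a contradiction. ∎

**Proof of Theorem 3.** Deleting 1's decreases each $N_i$ pointwise. Since our functional will be a true expectation, we may assume that $|T_i|=w$ for all $i$.

Throughout, $K$ is sufficiently large in terms of $r$ and $\varepsilon$. By (8), each of $n,w,\kappa$ is at least $K$. Put
$$k=\lfloor(r+\varepsilon)\kappa\rfloor,\qquad \Lambda=\Big\lfloor\frac{\varepsilon\Lambda_0}{16}\Big\rfloor,\qquad H=\Big\lfloor\frac{\varepsilon\kappa}{4\Lambda}\Big\rfloor,\qquad \eta=\frac{H}{e^2m}.$$
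Then $k\le n-w$, $\Lambda\le w$, and
$$H\ge3d\ln n,\qquad \varepsilon\kappa/8\le H\Lambda\le\varepsilon\kappa/4. \tag{11}$$
Let $\rho,M,K_1$ be given by Lemma 4 for $\lambda=r+\varepsilon/2$.

*The distribution.* Independently for each row $i$, choose a random set $Z_i\subseteq T_i$. Its size is uniform on $\{1,\dots,\Lambda\}$, and it is uniform among the subsets of $T_i$ of that size. For $I\subseteq[m]$ put $Y_I=\bigcup_{i\in I}Z_i$.

For a set $Y$ of at most $k$ columns, let $U_Y$ be the uniform distribution on the $k$-element sets containing $Y$. Define
$$L(f)=\frac1W\sum_{|I|\le H}\eta^{|I|}\,\mathbf E\int f\,dU_{Y_I},\qquad W=\sum_{|I|\le H}\eta^{|I|}. \tag{12}$$
This is well defined because $|Y_I|\le H\Lambda\le k$. In words, we cover a few random rows many times and choose the remaining columns uniformly.

Fix a row $i$ and a polynomial $g$ of degree at most $d$. We will pair the terms $I$ and $I\cup\{i\}$ in (12). For a fixed set $Y$ with $|Y|\le(H-1)\Lambda$, define the measure
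$$\nu_Y=U_Y+\eta\,\mathbf E\,U_{Y\cup Z_i}.$$
We claim that
$$\int(N_i-1)g^2\,d\nu_Y\ \ge\ \rho\int_{\{N_i=0\}}g^2\,dU_Y. \tag{13}$$
If $Y$ meets $T_i$, then $N_i\ge1$ on the support of $\nu_Y$ and (13) is trivial. So assume that $Y\cap T_i=\emptyset$, and put $k'=k-|Y|$.

*The law of $N_i$.* Let $Y'$ be any set of at most $k$ columns. Under $U_{Y'}$, the columns added to $Y'$ avoid $T_i$ with probability at least
$$\Big(1-\frac{w}{n-k}\Big)^k\ge c_0:=e^{-r-2}. \tag{14}$$
Here we used that $kw/n\le r+1$ and that $w/n$ and $k/n$ are $O(1/K)$.

Put $\omega_z=\nu_Y\{N_i=z\}/\nu_Y\{N_i=0\}$. Since $Z_i$ is nonempty, the denominator equals $U_Y\{N_i=0\}$. Under $U_Y$ the variable $N_i$ is hypergeometric, and $k'\ge(r+3\varepsilon/4)\kappa-1$. Hence for $z\le M$
$$\omega_z\ge\frac{(w)_z(k')_z}{z!\,(n-k-w+z)_z}\ge\frac1{z!}\Big(\frac{(w-M)(k'-M)}{n}\Big)^z\ge\frac{\lambda^z}{z!}.$$
The second summand of $\nu_Y$, together with (14), gives
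$$\omega_z\ge\tau:=c_0\eta/\Lambda\qquad(1\le z\le\Lambda).$$
By (8) and (11) we have $\Lambda\ge K_1d^2$ and
$$\tau\Lambda^{2r+2}=\frac{c_0\,(H\Lambda)\,\Lambda^{2r}}{e^2m}\ge K_1d^{4r+4}.$$
So the weights $\omega_z$ satisfy the conditions of Lemma 4.

*Reduction to one variable.* We use symmetrization [16]. The measure $\nu_Y$ is invariant under permutations of $T_i$ and under permutations of $[n]\setminus(T_i\cup Y)$. Conditioned on $N_i=z$, it is therefore uniform on the $k$-element supersets of $Y$ with $N_i=z$.

Let $l=\min\{w,k'\}$. Then $\Lambda\le l$, and $N_i\le l$ on the support of $\nu_Y$. Choose, uniformly and independently, a sequence $j_1,\dots,j_{k'}$ of distinct columns outside $T_i\cup Y$ and a sequence $j'_1,\dots,j'_l$ of distinct columns in $T_i$.

For $y\in\{0,1\}^l$, obtain $x(y)$ from $Y\cup\{j_1,\dots,j_{k'}\}$ by replacing $j_s$ with $j'_s$ whenever $y_s=1$. For each fixed $y$ with $|y|=z$, the random set $x(y)$ has the conditional distribution just described.

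For fixed sequences, $x(y)$ is affine in $y$, so $g(x(y))$ has degree at most $d$. A monomial $y_S$ has average $(z)_{|S|}/(l)_{|S|}$ over the vectors with $|y|=z$. Thus the average of $g(x(y))$ over these vectors is $h(z)$, where $h$ is a polynomial of degree at most $d$ depending on the sequences.

By the Cauchy–Schwarz inequality, the conditional mean of $g^2$ given $N_i=z$ is at least $\mathbf E\,h(z)^2$. For $z=0$ there is equality, since only one vector $y$ is involved. This is the only value of $z$ at which $N_i-1$ is negative. By Lemma 4,
$$\int(N_i-1)g^2\,d\nu_Y\ \ge\ U_Y\{N_i=0\}\;\mathbf E\Big[\sum_{z=2}^l(z-1)\omega_zh(z)^2-h(0)^2\Big]\ \ge\ \rho\,U_Y\{N_i=0\}\,\mathbf E\,h(0)^2 .$$
This proves (13).

*The unpaired terms.* Let $\Omega$ be the family of $k$-element sets disjoint from $T_i$, and let $G$ be the mean of $g^2$ over $\Omega$. Then
$$\max_\Omega g^2\le(n+1)^d\,G. \tag{15}$$
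Indeed, the restrictions to $\Omega$ of polynomials of degree at most $d$ form a space of some dimension $J\le(n+1)^d$. Take a basis $\phi_1,\dots,\phi_J$ that is orthonormal for the uniform distribution. The function $\sum_s\phi_s^2$ does not depend on the choice of such a basis. It is therefore invariant under permutations of $[n]\setminus T_i$, which act transitively on $\Omega$. So it is the constant $J$, and (15) follows from the Cauchy–Schwarz inequality.

For $i\notin I$, the sets $Z_i$ and $Y_I$ are independent. Hence (12) gives
$$W\,L((N_i-1)g^2)=\sum_{\substack{I\not\ni i\\|I|<H}}\eta^{|I|}\,\mathbf E\int(N_i-1)g^2\,d\nu_{Y_I}+\sum_{\substack{I\not\ni i\\|I|=H}}\eta^{H}\,\mathbf E\int(N_i-1)g^2\,dU_{Y_I}.$$
By (13), all terms of the first sum are nonnegative. By (13) and (14), the term $I=\emptyset$ is at least $\rho c_0G$.

The total weight of the second sum is at most $\binom mH\eta^H\le(em\eta/H)^H=e^{-H}$. Its integrand can be negative only on $\Omega$. By (15) and (11), the second sum is at least
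$$-e^{-H}(n+1)^dG\ge-G/n.$$
Since $n\ge K\ge1/(\rho c_0)$, condition (c) holds. So $L$ is a $d$-solution of size $k$. ∎

Theorem 3 applies to explicit matrices as well. For example, let $s$ be a prime power, and let the rows be the lines and the columns the points of the plane $\mathbb F_s^2$. Then $n=s^2$, $m=s^2+s$ and $w=\kappa=s$. It is known that $C(A)=2s-1$ [10, 6]. Taking $r=1$ in Theorem 3 gives the following.

**Corollary 2.** For this matrix, $q_d(A)=(1+o(1))s$ as $s\to\infty$, uniformly in $0\le d\le s^{1/11}$.

## 4. Average case analysis: beyond semidefinite relaxations

We return to random matrices. The polynomial $\theta_r$ of Section 2 is nonpositive on the whole half-line $z\ge1$. For an actual cover, nonpositivity at the positive integers is enough. Sums of squares are known to handle such integrality arguments poorly in knapsack problems [9]. Here this weakness changes the leading constant for a typical matrix.

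**Theorem 4.** For every integer $r\ge3$ there are a constant $v>r$ and a deterministic algorithm with the following properties. Given $A$ and $p$, the algorithm uses $O(mn^{2r-1})$ arithmetic operations, and it either gives no answer or correctly asserts that $C(A)>v/p$. If $A$ is random of density $p$, where $p\to0$ and $mp^{2r-1}/\ln n\to\infty$, then it makes the assertion with probability tending to 1. For $r=3$ one can take $v=3.1$.

**Proof.** Suppose that $\theta$ is admissible of degree $2r-1$ and that $F_\theta(r)>0$. By continuity, $F_\theta(v)>0$ for some $v>r$. Take $\xi$ from Lemma 2. The algorithm checks that $p\le\xi$ and that $A$ is $(2r-1,\xi)$-regular, and makes the assertion if both checks succeed.

Evaluation at a cover of size $k$ satisfies (4) and gives $\sum_i\theta(N_i)\le0$. So the assertion is correct by Lemma 2. The claim about its probability follows from Lemma 1, as in Section 2. It remains to construct $\theta$.

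Consider the polynomials (5) with $t=r$. They have integer coefficients and, being orthogonal polynomials, only real zeros. We show that $P_r$ has a zero that is not an integer.

Let $\ell$ be a prime divisor of $r-1$, so that $\ell<r$ and $\ell\nmid r$. Modulo $\ell$, the recurrence in (5) gives $P_{\ell+1}\equiv(z-r)P_\ell$. By induction, $P_\ell$ divides $P_s$ modulo $\ell$ for every $s\ge\ell$. The explicit formula in (5) gives
$$P_\ell\equiv(z)_\ell+(-r)^\ell\pmod\ell,$$
and this polynomial has no zero in $\mathbb F_\ell$. Hence $P_r$ does not split into linear factors over $\mathbb F_\ell$, and so it has a non-integer zero $\zeta$.

Write $h_r=(z-\zeta)f$, where $\deg f=r-2$. Let $a>0$ be the distance from $\zeta$ to the nearest integer. Then
$$\theta(z)=(1-z)f(z)^2\big((z-\zeta)^2-a^2\big)$$
is admissible of degree $2r-1$. By (6),
$$F_\theta(r)=a^2e^{-r}\Big(\sum_{z\ge2}(z-1)\frac{r^z}{z!}f(z)^2-f(0)^2\Big).$$
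By (7) with $t=r-1$, the expression in parentheses is nonnegative when $r^z$ is replaced by $(r-1)^z$. This replacement strictly decreases it. Therefore $F_\theta(r)>0$.

For $r=3$ we use the following admissible polynomial from the model sieve problem (see [5]):
$$\theta(z)=(1-z)(z-3)(z-4)(z-7)(z-8).$$
For it,
$$F_\theta(\mu)=672-672\mu+306\mu^2-82\mu^3+13\mu^4-\mu^5,$$
and $F_\theta(3.1)=0.88379>0$. ∎

**Corollary 3.** Let the conditions of Theorem 1 hold, and let $\beta/\alpha>5$. There is a constant $c=c(r)>0$ such that, with probability tending to 1, the polynomial time algorithm of Theorem 4 certifies a lower bound on $C(A)$ exceeding $(1+c)\,q_d(A)$ for every $d\le n^\delta$.

For example, let $m=n$ and $p=n^{-1/6}$, and measure all bounds in units of $n^{1/6}$. Asymptotically, the linear relaxation gives 1, level one gives 2, and every level from two to $n^{1/133}$ gives 3. Counting the rows common to at most five columns gives 3.1. The minimum cover and the greedy cover both have size $(5/6+o(1))\ln n$.

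This also shows why the criterion of [2, 11] does not carry over. Under the conditions of Corollary 3, let $kp\to\mu\in(r,v)$. Since $F_\theta(\mu)>0$, for large $n$ any $k$ bits with mean $p$ that are $(2r-1)$-wise independent are all zero with positive probability. So the covering constraint supports no such distribution, and there are enough rows to verify $2r-1$ moments. Nevertheless, level $\lfloor n^\delta\rfloor$ does not prove that $C(A)>k$.

These results concern the hierarchy built on the program (1), and we make no claim about formulations with auxiliary variables. When $\alpha>1/2$ and $\beta\ge\alpha+2r(1-\alpha)$, the value of $q_d(A)$ at high levels remains open.
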